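# Parameterizing MAX CUT Problems above Their Best Guaranteed Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that it is NP-hard to decide whether a simple graph with $m$ edges has a cut of size $b(m)+1$, where $b(m)$ is the largest cut size guaranteed in all graphs with $m$ edges. Hence, unless P = NP, MAX CUT is not fixed parameter tractable above its best tight lower bound. The same holds for MAX $q$-CUT on simple graphs, MAX DICUT on oriented graphs, and MAX $H$-COLORING on multigraphs, for all fixed $q\ge 2$ and all fixed loopless graphs $H$ with an edge. We then show that, for each of these problems, one can decide whether the optimum exceeds $c$ in time $2^{O(d)}m^{O(1)}$. Here $d$ is the number of edges by which the input falls short of the largest multigraph instance with optimum at most $c$. For MAX $q$-CUT on multigraphs we give a matching reduction from 3-SAT for every nontrivial pair $(m,c)$, with $\min(d,m-c)$ in place of $d$ when $q=2$.

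## 1 Introduction

This paper is about the best guarantee that a maximization problem $Q$ can have in terms of its input size. Mahajan, Raman and Sikdar [16] call $f$ a *tight lower bound* for $Q$ if $\mathrm{opt}(I)\ge f(|I|)$ for all instances, with equality infinitely often. A problem may have many tight lower bounds, and the largest is

$$b_Q(m)=\min\{\mathrm{opt}(I): |I|=m\}.$$

We study the corresponding above guarantee problem

$$L_Q=\{(I,k): \mathrm{opt}(I)\ge b_Q(|I|)+k\}$$

for cut problems, where $|I|$ is the number of edges.

Parameterizing above a guarantee goes back to Mahajan and Raman [15]. In [16] it is asked whether $\mathrm{opt}(I)\ge f(|I|)+k$ is fixed parameter tractable for tight $f$. Ten problems are shown there to be hard once a further $\epsilon|I|$ is added to the target. Without that term, several of them have since proved tractable, among them MAX EXACT $c$-SAT [2] and MAX ACYCLIC SUBGRAPH [11]. See [12] for a survey.

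For MAX CUT, too, the answers have been positive. Edwards [7] proved the lower bound $m/2+\sqrt{m/8+1/64}-1/8$, which is tight for odd cliques. Bollobás and Scott [4] gave an algorithm with running time $2^{O(k^4)}+O(m+n)$ above it. Crowston, Jones and Mnich [6] obtained time $2^{O(k)}n^{O(1)}$ above $m/2+(n-1)/4$ for connected graphs on $n$ vertices. This was followed by a linear-vertex kernel [8], an extension to $q$-colorable subgraphs [17], and an extension to multigraphs [14].

All of these bounds can lie below the best guarantee $b(m)$. Alon [1] showed that $b(m)$ exceeds the Edwards bound by $\Omega(m^{1/4})$ infinitely often. For multigraphs, Alon and Halperin [3] and Bollobás and Scott [4] found a recursion for $b(m)$, and a cut of that size can be found in linear time [4]. We show that it is NP-hard to decide whether one more edge can be cut.

We also locate the boundary of tractability. Let $M_Q(c)$ be the largest number of edges in a multigraph instance with optimum at most $c$. The question "is $\mathrm{opt}(I)>c$?" is trivial when $m>M_Q(c)$. We call $d=\max(0,M_Q(c)-m)$ the *deficiency* of $(I,c)$. For fixed $q\ge2$ and a fixed loopless graph $H$ with an edge, we prove the following.

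1. $L_Q$ is NP-hard with $k=1$ for MAX $q$-CUT on simple graphs, MAX DICUT on oriented graphs, and MAX $H$-COLORING on multigraphs (Theorem 4).
2. For all three problems, $\mathrm{opt}(I)>c$ can be decided in time $2^{O(d)}m^{O(1)}$ (Theorem 3). In particular, MAX DICUT takes time $2^{O(k)}m^{O(1)}$ above the bound listed for it in [16].
3. Consider MAX $q$-CUT on multigraphs. Put $\mu=d$ if $q\ge3$ and $\mu=\min(d,m-c)$ if $q=2$. For *each* pair $(m,c)$ with $c<m\le M_Q(c)$, the problem takes time $2^{O(\mu)}m^{O(1)}$ and is at least as hard as 3-SAT with $\Omega(\mu)$ clauses (Theorem 5). Under an almost-everywhere form of the Exponential Time Hypothesis, this characterizes the efficiently computable lower bounds $g(m)$ above which this problem is tractable (Corollary 3).

The deficiency can be much smaller than the earlier parameters. Take $K_n$ and double the edges of a subclique on $\lfloor\sqrt n\rfloor$ vertices. With $c$ equal to the optimum, this multigraph has $d=0$ for large $n$, while the parameters of [4] and [14] are of order $m^{1/4}$.

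Our main tool is a stability theorem with linear error for the Edwards bound and its analogue for $q$-cuts. It builds on earlier ideas. Merging vertices and allowing negative weights come from [3, 4]. The representation of a nearly extremal graph as a contracted clique plus a small remainder comes from [4]. Our way of finding the clique adapts a coloring argument of Alon [1]. The distance below an extremal number was used as a parameter by Fomin, Golovach, Sagunov and Simonov [9] for CLIQUE and Turán's theorem. In their setting, a clique one larger than the guaranteed size is also NP-hard to detect.

Section 2 fixes notation and proves some basic estimates. Section 3 contains the stability theorem and the algorithms, and Section 4 the hardness results. Section 5 lists open questions.

## 2 Preliminaries

Graphs have no loops, and parallel edges are counted with multiplicity. We consider three problems.

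- MAX $q$-CUT: color the vertices of a multigraph with $q$ colors, maximizing the number of *cut* edges, those whose ends differ in color. The case $q=2$ is MAX CUT.
- MAX DICUT: choose a vertex set $S$ in a directed multigraph, maximizing the number of arcs leaving $S$.
- MAX $H$-COLORING: map the vertices of a multigraph to $V(H)$, maximizing the number of edges mapped to edges of $H$. The optimum is denoted $\mathrm{opt}_H$.

Throughout, $q\ge2$ is fixed. For MAX DICUT we take $q=2$, and for MAX $H$-COLORING we take $q$ to be the clique number of $H$. Implicit constants depend only on $q$ or $H$. Put $\theta=1-1/q$ and $\kappa=\theta/2$.

A *weighted graph* $G$ has an integer weight $w_{uv}$, possibly negative, on each pair of distinct vertices. Multigraphs are the weighted graphs with nonnegative weights. We add weighted graphs by adding their weights. The degree of a vertex is the sum of the weights at it, and the vertex is *isolated* if all these weights are zero.

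We write $w(G)$ for the total weight and $\mathrm{opt}(G)$ for the largest weight cut by a $q$-coloring. The *surplus* is

$$\mathrm{sur}(G)=\mathrm{opt}(G)-\theta w(G).$$

A constant coloring shows that $\mathrm{opt}(G)\ge0$, and a random one that $\mathrm{sur}(G)\ge0$.

Let $t(n)=\mathrm{opt}(K_n)$ be the Turán number. It satisfies

$$\frac{\theta n^2}{2}-\frac q8\le t(n)\le\frac{\theta n^2}{2},\qquad \theta n\le t(n+1)-t(n)=n-\lfloor n/q\rfloor<\theta n+1. \tag{1}$$

The symbols $b$ and $M$ without subscripts refer to MAX $q$-CUT on multigraphs. Thus $b(m)\le c$ if and only if $m\le M(c)$, and $M(c)\le c/\theta$.

A partition of the vertices into classes, some possibly empty, is *light* if the total weight inside the classes is at most $0$.

**Lemma 1.** *Let $G$ be a weighted graph.*

(a) *If $V_1,\dots,V_s$ are disjoint vertex sets, then $\mathrm{sur}(G)\ge\sum_i\mathrm{sur}(G[V_i])$.*

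(b) *If $w(G)\ge0$ and $G$ has a light partition into $p\ge1$ classes, then $\mathrm{sur}(G)\ge\theta w(G)/(p+q)$.*

(c) *If $\mathrm{opt}(G)\le c$, then $w(G)\le M(c)$. If $w(G)\ge0$, then $\mathrm{sur}(G)\ge\kappa\sqrt{2w(G)}-O(1)$.*

(d) *$G$ has at most $4q\cdot\mathrm{sur}(G)$ non-isolated vertices.*

*Proof.* (a) Color each $V_i$ optimally and permute its colors at random, independently for each $i$. Color the other vertices at random. Every pair not inside one $V_i$ is cut with probability $\theta$.

(b) Add fewer than $q$ empty classes so that their number $p'$ is divisible by $q$. Distribute the classes evenly among the colors at random. Two classes get different colors with probability $\theta+\theta/(p'-1)$, and the weight between classes is at least $w(G)$.

(c) Merging two vertices joined by a nonpositive weight neither increases $\mathrm{opt}$ nor decreases $w$. Repeating this gives a multigraph $G_1$ in which all pairs have positive weight, which proves the first claim. Let $w_1=w(G_1)$. Since $G_1$ has at most $\sqrt{2w_1}+1$ vertices, (b) gives

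$$\mathrm{opt}(G)\ge\mathrm{opt}(G_1)\ge\theta w_1+\kappa\sqrt{2w_1}-\kappa(q+1).$$

The second claim follows because $w_1\ge w(G)$.

(d) Take a maximal matching of pairs with nonzero weight. Each such pair has surplus at least $1/q$, so by (a) at most $2q\cdot\mathrm{sur}(G)$ vertices are matched. All weights between unmatched vertices are zero.

Color the matched vertices at random. For an unmatched non-isolated vertex $v$, let $W_j$ be its weight to color $j$, and give $v$ a color minimizing $W_j$. The pairs at $v$ contribute $\frac1q\sum_jW_j-\min_jW_j\ge0$ to the surplus. This is at least $1/q$ unless all $W_j$ are equal.

Choose $u$ with $w_{uv}\ne0$ and condition on the colors of the other matched vertices. At most one color of $u$ makes all $W_j$ equal. So $v$ contributes at least $1/(2q)$ in expectation, and there are at most $2q\cdot\mathrm{sur}(G)$ such vertices. ■

Let $M_0(c)$ be the maximum of $\sum_i\binom{n_i}{2}$ subject to $\sum_it(n_i)\le c$. Let $M_1(c)$ be the same maximum with all $n_i$ odd. Disjoint unions of cliques show that $M_1\le M_0\le M$. Put

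$$\varphi(c)=c-\theta M(c),\qquad \psi(c)=\sqrt{\theta c/2},$$

and note that $\psi(\theta N^2/2)=\kappa N$.

**Lemma 2.** *For all integers $c\ge0$,*

$$\psi(c)-O(1)\le\varphi(c)\le c-\theta M_1(c)\le\psi(c)+O(c^{1/4}).$$

*Proof.* Assume $c\ge1$ and write $\varphi_1(c)=c-\theta M_1(c)$. Let $n$ be the largest odd integer with $t(n)\le c$, and let $r=c-t(n)$. By (1), $r=O(\sqrt c)$ and

$$\varphi_1(c)\le t(n)-\theta\tbinom n2+\varphi_1(r)\le\kappa n+\varphi_1(r)\le\psi(c)+O(1)+\varphi_1(r).$$

As $\varphi_1(r)\le r$, this gives $\varphi_1(c)=O(\sqrt c)$. Applying that estimate to $r$ gives the upper bound.

For the lower bound, apply Lemma 1(c) to a multigraph attaining $M(c)$. It yields $\varphi(c)\ge\psi(c-\varphi(c))-O(1)$. Since $\varphi(c)=O(\sqrt c)$, the right side is $\psi(c)-O(1)$. ■

## 3 Parameterizing below the Extremal Size

For an integer vector $a$ indexed by the vertices, let $K(a)$ be the weighted graph with weights $a_ua_v$.

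**Definition 1 (Free Clique)** A nonempty vertex set $U$ of $G$ is a ***twin clique*** if

1. all pairs in $U$ have weight $1$, and
2. each vertex $v\notin U$ has the same weight $a_v$ to all vertices of $U$.

Put $a_u=1$ for $u\in U$. The *order* of $U$ is $A=\sum_va_v$, its *load* is $L=\sum_{v\notin U}|a_v|$, and its *remainder* is $G'=G-K(a)$. We call $U$ a ***free clique*** if in addition $|U|\ge(q+1)L$.

The vertices of $U$ are isolated in the remainder.

**Lemma 3.** *If $U$ is a free clique, then*

$$\mathrm{opt}(G)=t(A)+\mathrm{opt}(G'),\qquad w(G)\le\tbinom A2+w(G'),$$

$$\mathrm{sur}(G)\ge t(A)-\theta w(K(a))\ge\kappa(|U|+L)-q/8. \tag{2}$$

*Proof.* Given a coloring, let $s_j$ be the sum of $a_v$ over the vertices of color $j$. The weight cut in $K(a)$ is $(A^2-\sum_js_j^2)/2$. This is at most $t(A)$, with equality when the $s_j$ differ by at most one.

Color the vertices outside $U$ optimally for $G'$. They contribute at most $L$ to each $s_j$, whereas $\lfloor A/q\rfloor\ge\lfloor(|U|-L)/q\rfloor\ge L$. So $U$ can be colored to balance the $s_j$. This proves the identity.

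The other claims follow from (1), from $\mathrm{sur}(G')\ge0$, and from

$$w(K(a))=\tfrac12\Big(A^2-\sum_va_v^2\Big),\qquad \sum_va_v^2\ge|U|+L\ge A.\qquad ■$$

We now show that a graph which nearly attains the bound of Lemma 1(c) has a large free clique.

**Theorem 1.** *There are constants $C,\epsilon>0$ with the following property. Let $G$ be a weighted graph with $w(G)=N^2/2$ and $\mathrm{sur}(G)\le\kappa N+\delta$, where $1\le\delta\le\epsilon N$. Then $G$ has a free clique with $|U|\ge N-C\delta$ and $L\le C\delta$.*

*Proof.* The implicit constants below do not depend on $\epsilon$, which we take sufficiently small.

*Step 1: a clique of positive weights.* Let $p=\lfloor N-(1/\kappa+q+1)\delta\rfloor\ge N/2$. The graph $G$ has no light partition into $p$ classes, since otherwise Lemma 1(b) would give

$$\mathrm{sur}(G)\ge\frac{\kappa N^2}{p+q}\ge\kappa(2N-p-q)>\kappa N+\delta.$$

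Repeatedly delete a vertex whose current degree is less than $p$. Let $G_0$ be what remains, with $n_0$ vertices.

Suppose $G_0$ had a light partition into $p$ classes. Restore the deleted vertices in reverse order. Each has total weight less than $p$ to the vertices already present. As weights are integers, it has nonpositive weight to some class, and we place it there. This would give a light partition of $G$. So $G_0$ has no such partition, and in particular $n_0>p$.

All degrees in $G_0$ are at least $p$. By Lemma 1(a) and (c),

$$n_0p\le2w(G_0)\le(N+O(\delta))^2,$$

so $n_0\le N+O(\delta)$.

Take a maximal matching of nonpositive pairs in $G_0$, of size $\nu$. Together with the unmatched vertices it forms a light partition into $n_0-\nu$ classes. Hence $n_0-\nu>p$ and $\nu=O(\delta)$. The unmatched vertices form a set $P$ of size at least $N-O(\delta)$ in which all weights are positive.

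*Step 2: a clique of unit weights.* A *block* is a set of $q$ vertices of $P$. By giving its vertices distinct colors, we see that a block has surplus at least $\binom q2/q=\kappa q$. If it contains a pair of weight at least $2$, its surplus is at least $\kappa q+1/q$.

Take a maximal matching of such heavy pairs in $P$, of size $\nu'$. Choose $\lfloor|P|/q\rfloor$ disjoint blocks, of which $j=\min(\nu',\lfloor|P|/q\rfloor)$ contain a matched pair. By Lemma 1(a),

$$\kappa N+\delta\ge\kappa(|P|-q)+j/q.$$

Thus $j=O(\delta)$, and since $\epsilon$ is small, $j=\nu'$. Removing the matched vertices leaves a set $P'$ of size at least $N-O(\delta)$ in which all weights equal $1$.

*Step 3: a twin clique.* A vertex $v\notin P'$ *splits* a pair $u,u'\in P'$ if $w_{uv}\ne w_{u'v}$. Take a maximal matching of split pairs, of size $\nu''$. Choose $\lfloor|P'|/q\rfloor$ disjoint blocks in $P'$, of which $j=\min(\nu'',\lfloor|P'|/q\rfloor)$ contain a matched pair. Assign each of these $j$ blocks to a vertex that splits its pair.

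Suppose $B_1,\dots,B_i$ are the blocks assigned to $v$. Give $v$ color $1$. Color each of the blocks with all $q$ colors, putting color $1$ on a vertex of least weight to $v$. The contributions to the surplus are as follows.

- The pairs inside a block contribute $\kappa q$.
- The pairs between two blocks contribute $0$, since exactly $\theta q^2$ of them are cut.
- The pairs between $v$ and a block $B$ contribute $\frac1q\sum_{u\in B}w_{uv}-\min_{u\in B}w_{uv}\ge1/q$.

So $\{v\}\cup B_1\cup\dots\cup B_i$ has surplus at least $i(\kappa q+1/q)$. Apply Lemma 1(a) to these sets and the unassigned blocks. It gives $\kappa N+\delta\ge\kappa(|P'|-q)+j/q$, and as before $\nu''=O(\delta)$. The unmatched vertices of $P'$ form a twin clique $U$ with $|U|\ge N-O(\delta)$.

*Step 4: the load.* Let $v\notin U$ with $a_v\ne0$. Discard fewer than $q$ vertices of $U$ to get a set $U'$ of size divisible by $q$. Color $U'$ evenly and give $v$ color $1$. On $U'\cup\{v\}$ this coloring achieves surplus $\kappa|U'|$.

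Now move one vertex of $U'$ out of color $1$ if $a_v>0$, or into color $1$ if $a_v<0$. This loses $1$ inside $U'$ and gains $|a_v|$. Therefore $\kappa(|U|-q)+|a_v|-1\le\kappa N+\delta$, and $|a_v|=O(\delta)$.

Let $S$ be any set disjoint from $U$ with $\sum_{v\in S}|a_v|\le|U|/(q+1)$. Then $U$ is free in $G[U\cup S]$, so (2) and Lemma 1(a) give $\sum_{v\in S}|a_v|=O(\delta)$.

If $L>|U|/(q+1)$, adding vertices one at a time produces such a set $S$ with sum at least $|U|/(q+1)-O(\delta)$. This is impossible for small $\epsilon$. So $U$ is free in $G$, and taking $S=V(G)\setminus U$ gives $L=O(\delta)$. ■

The theorem remains true if $\epsilon$ is decreased. Applying it repeatedly gives a compression to a linear number of vertices.

**Theorem 2.** *Let $G$ be a weighted graph, let $c\ge0$ be an integer, and put $d=\max(0,M_0(c)-w(G))$. In polynomial time one can either conclude that $\mathrm{opt}(G)>c$, or find a weighted graph $G^*$ with $O(d+1)$ vertices and an integer $c^*$ such that*

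$$\mathrm{opt}(G)-c=\mathrm{opt}(G^*)-c^*.$$

*If $q=2$ and all degrees of $G$ are even, the same holds with $M_1$ in place of $M_0$.*

*Proof.* For the current pair $(G,c)$ put

$$\sigma=c-\theta w(G),\qquad N=\sqrt{2\max(w(G),0)},\qquad \delta=\max(1,\sigma-\kappa N).$$

Repeat the following round.

1. Delete isolated vertices. If $c<0$ or more than $4q\sigma$ vertices remain, report $\mathrm{opt}(G)>c$.
2. If $\delta>\epsilon N$, output the current pair.
3. Look for a free clique with $|U|\ge N-C\delta$ and $L\le C\delta$. If there is none, report $\mathrm{opt}(G)>c$. Otherwise replace $(G,c)$ by $(G',c-t(A))$.

If $\mathrm{opt}(G)\le c$, then $\mathrm{sur}(G)\le\sigma\le\kappa N+\delta$. So the reports are correct by Lemma 1(d) and Theorem 1. The replacement preserves $\mathrm{opt}(G)-c$ by Lemma 3.

To carry out step 3, put ones on the diagonal of the weight matrix. A set is a twin clique exactly when its rows are equal. Enlarging a twin clique increases $|U|$ and decreases $L$, so it suffices to test the classes of equal rows. On an $n$-vertex graph, each replacement isolates at least one vertex and changes each weight by at most $n^2$. The running time is therefore polynomial.

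It remains to bound the output. Whenever $t(A)\le c$, we have $M_0(c)\ge\binom A2+M_0(c-t(A))$. By Lemma 3, the inequality $M_0(c)-w(G)\le d$ thus persists in every round that passes step 1. In such a round, Lemma 2 gives

$$\sigma\le\psi(c)+O(c^{1/4})+d.$$

Since $c\le\theta N^2/2+\sigma$, we have $\psi(c)\le\kappa N+\sqrt\sigma$ and $c^{1/4}\le\sqrt N+\sigma^{1/4}$. Also, either $\delta=1$ or $N\le\sigma/\kappa$. In both cases

$$\delta=O(d+\sqrt\sigma+1). \tag{3}$$

When the algorithm stops in step 2, $\sigma\le\kappa N+\delta\le(\kappa/\epsilon+1)\delta$. With (3) this gives $\sigma=O(d+1)$, and there are at most $4q\sigma$ vertices.

Finally, suppose all degrees are even. A vertex of $U$ has degree $A-1$, so $A$ is odd. Each degree $a_v(A-a_v)$ in $K(a)$ is then even, so the degrees of $G'$ are even too. Only odd orders occur, and the argument applies to $M_1$. ■

**Theorem 3.** *Let $Q$ be MAX $q$-CUT, MAX DICUT, or MAX $H$-COLORING for a fixed loopless graph $H$ with an edge. Given an instance with $m$ edges, parallel edges allowed, and an integer $c\ge0$, one can decide whether the optimum exceeds $c$ in time $2^{O(d)}m^{O(1)}$, where $d=\max(0,M_Q(c)-m)$.*

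*Proof.* We may assume $c<m$.

*Case 1: MAX $q$-CUT.* Since $M_0\le M$, we apply Theorem 2 and try all colorings of $G^*$.

*Case 2: MAX DICUT.* Let $G$ be the underlying multigraph together with a new vertex $z$, where $w_{zv}$ is the outdegree minus the indegree of $v$. Then $w(G)=m$ and all degrees are even. For a set $S$ not containing $z$, with $e^+$ arcs leaving and $e^-$ arcs entering, the cut in $G$ has weight

$$(e^++e^-)+(e^+-e^-)=2e^+.$$

So $\mathrm{opt}(G)$ is twice the maximum dicut.

A regular tournament on $n$ vertices has maximum dicut $t(n)/2$, and hence $M_1(2c)\le M_Q(c)$. Apply the last part of Theorem 2 to $(G,2c)$.

*Case 3: MAX $H$-COLORING.* We have $\mathrm{opt}_H\ge\mathrm{opt}$, and $\mathrm{opt}_H(K_n)=t(n)$ by Turán's theorem. Thus $M_0\le M_Q$. Run the algorithm of Theorem 2. If it reports $\mathrm{opt}(G)>c$, we are done. Otherwise it yields a decomposition

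$$G=G^*+K(a^1)+\dots+K(a^r),$$

where the vectors are extended by zeros. We claim that

$$\prod_i\big(2\|a^i\|_1+1\big)\le2^{O(d)}m^{O(1)}. \tag{4}$$

Let $\sigma_i$ be the value of $\sigma$ in round $i\le r$, so that $\sigma_1\le m$. In this round $N/2\le|U|\le4q\sigma_i$, and so $\|a^i\|_1\le8q\sigma_i$. By (2),

$$\sigma_{i+1}\le\kappa N+\delta-\kappa(N-C\delta)+q/8=O(\delta).$$

Since $\delta\le\epsilon N$, a small enough $\epsilon$ ensures $\sigma_{i+1}\le\sigma_i/2$. By (3), there is also a constant $C'\ge17q$ such that $\sigma_{i+1}\le\sigma_i^{2/3}$ whenever $\sigma_i\ge C'(d+1)^2$.

The rounds above this threshold contribute at most $\prod\sigma_i^2\le m^6$ to (4). There are $O(\log(d+2))$ other rounds, and each contributes $O((d+1)^2)$. This proves (4).

For a map $x:V(G)\to V(H)$, let $s^i_\alpha$ be the sum of $a^i_v$ over $x^{-1}(\alpha)$. As $H$ is loopless, the value of $x$ on $K(a^i)$ is $\sum_{\alpha\beta\in E(H)}s^i_\alpha s^i_\beta$.

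Try all maps on $V(G^*)$. For each, process the other vertices one at a time, keeping the set of attainable tuples $(s^i_\alpha)_{i,\alpha}$. By (4) there are only $2^{O(d)}m^{O(1)}$ tuples. The map on $V(G^*)$ and the final tuple determine the value, so we obtain $\mathrm{opt}_H(G)$. ■

**Corollary 1.** *On multigraphs, MAX $q$-CUT with target $\theta m+\kappa\sqrt{2m}+k$ and MAX DICUT with target $\frac m4+\sqrt{\frac m{32}+\frac1{256}}-\frac1{16}+k$ can be decided in time $2^{O(k)}m^{O(1)}$.*

*Proof.* By Lemma 1(c), every multigraph with $m+d$ edges has optimum at least $\theta m+\kappa\sqrt{2m}+\theta d-O(1)$. So the deficiency is $O(k+1)$. For MAX DICUT, apply the same bound to the weighted graph of Case 2. ■

## 4 Hardness Results

The reductions in [16] place an extremal instance next to a hard one. We place the hard instance *inside* a clique. This works because $b$ is constant on long intervals: $K_n$ remains extremal after about $\sqrt n$ of its edges are deleted. For $q=2$ the following recursion is due to [3, 4]. We derive it for every $q$ from Theorem 1.

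**Proposition 1** *Let $c$ be sufficiently large, and let $n$ be the largest integer with $t(n)\le c$. Then*

$$M(c)=\tbinom n2+M(c-t(n)). \tag{5}$$

*Moreover, there is $\beta>0$ such that for all sufficiently large $n$,*

$$M(t(n)-1)<\tbinom n2-\beta\sqrt n. \tag{6}$$

*Proof.* Let $r=c-t(n)\le n$. A disjoint union shows that $M(c)\ge\binom n2+M(r)$. By Lemma 2, it follows that

$$\varphi(c)\le\kappa n+\psi(r)+O(n^{1/4}).$$

Let $G$ attain $M(c)$ and put $N=\sqrt{2M(c)}$. By (1) and Lemma 2, $N=n+O(1)$ and $\mathrm{sur}(G)\le\varphi(c)\le\kappa N+O(\sqrt n)$. Theorem 1 gives a free clique of order $A\ge n-O(\sqrt n)$. Lemmas 3 and 1(c) give $t(A)\le c$ and

$$M(c)\le\tbinom A2+M(c-t(A)).$$

So $A\le n$, and it suffices to exclude $A=n-j$ with $1\le j=O(\sqrt n)$.

In that case $\Delta=t(n)-t(A)=\Theta(jn)$. The last inequality and Lemma 2 give $\varphi(c)\ge\kappa A+\psi(r+\Delta)-O(1)$. Comparing the two bounds on $\varphi(c)$, we get

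$$\psi(r+\Delta)-\psi(r)\le\kappa j+O(n^{1/4}).$$

The left side is $\Omega(\Delta/\sqrt{r+\Delta})=\Omega(\sqrt{jn})$, while the right side is $O(\sqrt j\,n^{1/4})$. This contradiction proves (5).

For (6), let $r=t(n)-t(n-1)-1$, so that $\theta(n-1)-1\le r\le\theta(n-1)$. Lemma 2 gives $M(r)\le n-1-\Omega(\sqrt n)$. By (5), $M(t(n)-1)=\binom{n-1}2+M(r)$, and (6) follows. ■

Next we need a weighted graph for which it is hard to tell whether any coloring beats the constant one. Write $\mathrm{mc}(F)$ for the maximum 2-cut of $F$.

**Lemma 4.** *Given a multigraph $F$ with $h$ edges and an integer $1\le s\le h$, one can construct in polynomial time a weighted graph $X$ with*

$$\mathrm{opt}(X)=2\max(0,\mathrm{mc}(F)-s+1).$$

*It has $O(h)$ vertices and $O(h)$ nonzero weights, all equal to $\pm1$. Its degrees are even and $w(X)<0$.*

*Proof.* Delete the isolated vertices of $F$. Form $Y$ from $F$ by adding two vertices $y,z$ with

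$$w_{yz}=2h-s+1,\qquad w_{vy}=w_{vz}=-\deg_F(v)\quad(v\in V(F)).$$

Suppose $v\in V(F)$ has neither the color of $y$ nor that of $z$. Giving it the color of $y$ gains at least $\deg_F(v)$ on the pairs $vy,vz$ and loses at most $\deg_F(v)$ in $F$. So some optimal coloring uses only the colors of $y$ and $z$.

If these two colors coincide, the value is $0$. Otherwise the negative pairs contribute exactly $-2h$, and the value is the size of the cut in $F$ minus $s-1$. Hence $\mathrm{opt}(Y)=\max(0,\mathrm{mc}(F)-s+1)$.

Obtain $X$ by replacing each pair of weight $\omega\ne0$ in $Y$ with $2|\omega|$ paths through new vertices.

- If $\omega<0$, use *short paths*, with weights $-1,-1$. The best value of such a path is $-1$ when its ends have different colors, and $0$ otherwise.
- If $\omega>0$, use *long paths*, with weights $-1,+1,-1$. The best value is $1$ when the ends have different colors. Otherwise it is $0$, because cutting the middle edge then forces cutting another.

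Thus $\mathrm{opt}(X)=2\,\mathrm{opt}(Y)$. The absolute weights of $Y$ sum to $O(h)$, every path has negative weight, and the paths come in pairs. The other claims follow. ■

We call the vertices of $Y$ the *branch vertices* of $X$.

**Theorem 4.** *For each of the following problems $Q$, it is NP-hard to decide whether an instance with $m$ edges has optimum at least $b_Q(m)+1$.*

| | *Problem* | *Instances* |
|---|---|---|
| 1. | MAX $H$-COLORING, $H$ loopless with an edge | multigraphs with multiplicities at most $2$ |
| 2. | MAX $q$-CUT, $q\ge2$ | simple graphs |
| 3. | MAX DICUT | oriented graphs |

*The minimum defining $b_Q$ may be taken over the listed instances or over all multigraph instances. In item 1, there is $\eta>0$ such that it is NP-hard even to distinguish optimum $b_Q(m)$ from optimum at least $b_Q(m)+\eta m^{1/4}$.*

*Proof.* We reduce from the question whether $\mathrm{mc}(F)\ge s$. Let $X$ be as in Lemma 4.

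*Item 1.* Let $n=C_1h^2$ for a large integer constant $C_1$. Identify the vertices of $X$ with distinct vertices of $K_n$, and let $G=K_n+X$. Its weights lie in $\{0,1,2\}$, and its number of edges satisfies

$$\tbinom n2-\beta\sqrt n\le m<\tbinom n2.$$

By (6), $b_Q(m)\ge b(m)\ge t(n)$. Any subgraph of $K_n$ with $m$ edges shows that $b_Q(m)=t(n)$.

The vertices outside $X$ form a free clique with remainder $X$. By Lemma 3, $\mathrm{opt}(G)=t(n)+\mathrm{opt}(X)$.

We claim that $\mathrm{opt}_H(G)=\mathrm{opt}(G)$. Given a map $x:V(G)\to V(H)$, let $R$ be the simple graph formed by the pairs that $x$ maps to edges. It contains no $K_{q+1}$. If $R$ is $q$-colorable, the value of $x$ is at most $\mathrm{opt}(G)$, since $G$ has no negative weights.

Otherwise we use Brouwer's theorem [5]: a $K_{q+1}$-free graph on $n\ge2q+1$ vertices that is not $q$-colorable has at most $t(n)-\lfloor n/q\rfloor+1$ edges. The value of $x$ is then at most $|E(R)|+O(h)<t(n)$. This proves the claim, and so

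$$\mathrm{opt}_H(G)=b_Q(m)+2\max(0,\mathrm{mc}(F)-s+1).$$

For some $\eta'>0$, it is NP-hard to distinguish $\mathrm{mc}(F)<s$ from $\mathrm{mc}(F)\ge s+\eta'h$ [13]. Since $m=\Theta(h^4)$, the gap statement follows as well.

*Item 2.* We avoid parallel edges by using two overlapping cliques. Form $X'$ from $X$ by joining every pair of branch vertices by an edge of weight $-1$ and one more long path. Their contributions cancel, so $\mathrm{opt}(X')=\mathrm{opt}(X)$. The degrees stay even and $w(X')<0$.

Choose a sufficiently large odd $n$, polynomial in $h$, with $-w(X')\le\beta\sqrt n$ and $(q+2)|V(X')|\le n$. Take vertex sets $V_1$ and $V_2$, of sizes $n^2$ and $n$, whose intersection is the set of branch vertices. Put the inner vertex of each short path in $V_1\setminus V_2$. For each long path, put one inner vertex in $V_1\setminus V_2$ and the other in $V_2\setminus V_1$. Let $G$ be the sum of $X'$ and the complete graphs on $V_1$ and $V_2$.

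In $G$, a pair of branch vertices has weight $1+1-1=1$. A negative path edge lies in exactly one clique and gets weight $0$. A positive path edge lies in neither and gets weight $1$. Every other pair has weight $0$ or $1$. Thus $G$ is simple, with

$$m=\tbinom{n^2}2+\tbinom n2+w(X')$$

edges. Put $c=t(n^2)+t(n)$. Applying Lemma 3 to $V_1\setminus V(X')$ and then to $V_2\setminus V(X')$ gives $\mathrm{opt}(G)=c+\mathrm{opt}(X)$.

By (1), $t(n^2)\le c-1<t(n^2+1)$. So (5) and (6) give

$$M(c-1)=\tbinom{n^2}2+M(t(n)-1)<m,$$

that is, $b(m)\ge c$. Deleting edges from the disjoint union of $K_{n^2}$ and $K_n$ gives a simple graph with $m$ edges and optimum at most $c$. Hence $b_Q(m)=c$, and $\mathrm{opt}(G)\ge b_Q(m)+1$ exactly when $\mathrm{mc}(F)\ge s$.

*Item 3.* Take $G$ from item 2 with $q=2$. Its degrees are even, so it has an orientation in which each indegree equals the corresponding outdegree. Every vertex set then has as many arcs leaving as entering. The maximum dicut is therefore $(c+\mathrm{opt}(X))/2$.

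Every digraph with $m$ arcs has a dicut of size at least $b(m)/2=c/2$. Deleting arcs from two disjoint regular tournaments on $n^2$ and $n$ vertices attains this value. So $b_Q(m)=c/2$, and the result follows from Lemma 4. ■

Letting the guarantee depend on the instance does not help.

**Corollary 2.** *Let $Q$ be as in Theorem 4. Let $g$ be an integer-valued, polynomial-time computable function with $b_Q(|I|)\le g(I)\le\mathrm{opt}(I)$ for all $I$. Unless* P = NP*, one cannot decide $\mathrm{opt}(I)\ge g(I)+1$ in polynomial time.*

*Proof.* On the instances constructed above, the value $b_Q(|I|)$ is known. If $g(I)$ is larger, the question of Theorem 4 has the answer YES. Otherwise the two questions coincide. ■

We now show that the deficiency measures the difficulty of MAX $q$-CUT at every size and threshold. For $c<m\le M(c)$, put $d=M(c)-m$ and

$$\mu(m,c)=\begin{cases}\min(d,\,m-c)&\text{if }q=2,\\ d&\text{if }q\ge3.\end{cases}$$

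**Theorem 5.** *For every $q\ge2$ there is $\gamma>0$ such that the following hold for all $m,c$ with $c<m\le M(c)$, where $\mu=\mu(m,c)$.*

1. *Given a multigraph $G$ with $m$ edges, one can decide $\mathrm{opt}(G)>c$ in time $2^{O(\mu)}m^{O(1)}$.*
2. *Given $m$, $c$ and a 3-CNF formula with $\ell$ clauses, $1\le\ell\le\gamma\mu$, one can construct in time $m^{O(1)}$ a multigraph $G$ with exactly $m$ edges such that $\mathrm{opt}(G)>c$ if and only if the formula is satisfiable.*

*Proof.* Part 1 is Theorem 3, unless $q=2$ and $m-c<d$. In that case we must decide whether deleting fewer than $m-c$ edges makes $G$ bipartite. Subdivide every edge twice and use the $O(2^km^2)$ algorithm for EDGE BIPARTIZATION with $k$ deletions [10].

For part 2, note that $1/\gamma\le d\le c$. By taking $\gamma$ small, we may assume that $c$ is large.

For $r\le e\le M(r)$, we can construct in polynomial time a multigraph $Z(e,r)$ with $e$ edges and optimum exactly $r$. Indeed, (5) and a finite table give a multigraph attaining $M(r)$, as a disjoint union of cliques and one graph of bounded size. Its optimum is exactly $r$, because $M$ is strictly increasing, and we know an optimal coloring. Delete uncut edges until $e$ edges remain.

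The standard reductions (see [18]) turn the formula into an equivalent MAX CUT instance with $O(\ell)$ edges. For $q\ge3$, they also give a graph with $O(\ell)$ edges that is $q$-colorable exactly when the formula is satisfiable: reduce to 3-COLORING and add $q-3$ universal vertices.

By Lemma 2, fix $C_2$ such that $M(r)\ge r/\theta-C_2\sqrt r$ for all $r$.

*Case 1: $d\ge2C_2\sqrt c$.* Take a multigraph $F$ with $h=O(\ell)$ edges and a target $1\le s\le h$ such that $\mathrm{opt}(F)\ge s$ exactly when the formula is satisfiable. For $q\ge3$ we take $s=h$. For small $\gamma$ we have $h\le d/4$, and also $h\le m-c$ if $q=2$.

Put $r=c-s+1\ge0$. Then $r\le m-h$, and

$$M(r)\ge c/\theta-2h-C_2\sqrt c\ge M(c)-d=m.$$

Let $G$ be the disjoint union of $F$ and $Z(m-h,r)$. It has $m$ edges and optimum $c+\mathrm{opt}(F)-s+1$, as required.

*Case 2: $d<2C_2\sqrt c$.* Let $n$ be the largest integer with $t(n)\le c$, and put $r=c-t(n)$. Then $d=O(n)$. Apply Lemma 4 to the MAX CUT instance. For small $\gamma$, the resulting graph has $w(X)\ge-d$.

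Add edges of weight $-1$ among $O(\sqrt d)$ new vertices until $w(X)=-d$. This does not change $\mathrm{opt}(X)$. Now $X$ has $O(\gamma d+\sqrt d)\le n/(q+2)$ vertices.

Let $G$ be the disjoint union of $K_n+X$ and $Z(M(r),r)$. By (5) it has $\binom n2-d+M(r)=m$ edges. By Lemma 3 its optimum is $c+\mathrm{opt}(X)$, as required. ■

This tells us above which lower bounds the problem is tractable. We use the almost-everywhere form of the Exponential Time Hypothesis. It states that, for some $\eta>0$, every algorithm for 3-SAT has worst-case time at least $2^{\eta\ell}$ on formulas with $\ell$ clauses, for all sufficiently large $\ell$.

**Corollary 3.** *Assume this hypothesis. Let $g:\mathbb N\to\mathbb N$ be computable in time $m^{O(1)}$, with $g(m)\le b(m)$. For MAX $q$-CUT on multigraphs, the following are equivalent.*

1. *For some function $f$, one can decide $\mathrm{opt}(G)\ge g(m)+k$ in time $f(k)m^{O(1)}$.*
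2. *There is a constant $B$ such that, for each $k\ge1$, the quantity $M(g(m)+k-1)-m-B\log_2m$ is bounded above as a function of $m$.*

*Proof.* Condition 2 implies condition 1 by Theorem 3.

Suppose that 1 holds and 2 fails, and let $B$ be large. Then there is a $k$ such that, with $c_m=g(m)+k-1$, we have $M(c_m)-m\ge B\log_2m$ for infinitely many $m$. Subgraphs of cliques show that $b(m)\le\theta m+O(\sqrt m)$. So $m-c_m=\Omega(m)$, and $\mu(m,c_m)\ge B\log_2m$ for infinitely many $m$.

Given a formula with $\ell$ clauses, search all $m\le2^{(\ell+1)/(\gamma B)}$ for one with $c_m<m\le M(c_m)$ and $\gamma\mu(m,c_m)\ge\ell$, computing $M$ by (5). If there is one, use Theorem 5 and the algorithm of condition 1. Otherwise use exhaustive search.

The first search succeeds whenever $\ell=\lfloor\gamma B\log_2m\rfloor$ for one of the infinitely many $m$ above. The running time is then $2^{O(\ell/B)}$ for large $\ell$, with an implicit constant independent of $B$. For large $B$ this contradicts the hypothesis. ■

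## 5 Conclusion

Tightness alone does not determine whether a lower bound can be exceeded efficiently. MAX CUT is fixed parameter tractable above the Edwards bound and NP-hard at one above $b(m)$, and both bounds are tight. For MAX $q$-CUT on multigraphs, the difficulty near the guarantee is governed by the number of edges missing from an extremal instance.

Several questions remain. Theorem 5 uses parallel edges, and we do not know its analogue for simple graphs. Among directed templates $H$, we have treated only the single arc. It would be interesting to know whether $L_Q$ is NP-hard for fixed $k$ whenever $Q$ is an NP-hard constraint satisfaction problem defined by one predicate.

## References

1. N. ALON. *Bipartite Subgraphs*. Combinatorica 16, 301–311 (1996).
2. N. ALON, G. GUTIN, E. J. KIM, S. SZEIDER AND A. YEO. *Solving MAX-r-SAT Above a Tight Lower Bound*. Algorithmica 61, 638–655 (2011).
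3. N. ALON AND E. HALPERIN. *Bipartite Subgraphs of Integer Weighted Graphs*. Discrete Math. 181, 19–29 (1998).
4. B. BOLLOBÁS AND A. D. SCOTT. *Better Bounds for Max Cut*. In Contemporary Combinatorics, Bolyai Soc. Math. Stud. 10, 185–246 (2002).
5. A. E. BROUWER. *Some Lotto Numbers from an Extension of Turán's Theorem*. Report ZW 152, Mathematisch Centrum, Amsterdam (1981).
6. R. CROWSTON, M. JONES AND M. MNICH. *Max-Cut Parameterized Above the Edwards-Erdős Bound*. Algorithmica 72, 734–757 (2015).
7. C. S. EDWARDS. *Some Extremal Properties of Bipartite Subgraphs*. Canadian J. Math. 25, 475–485 (1973).
8. M. ETSCHEID AND M. MNICH. *Linear Kernels and Linear-Time Algorithms for Finding Large Cuts*. Algorithmica 80, 2574–2615 (2018).
9. F. V. FOMIN, P. A. GOLOVACH, D. SAGUNOV AND K. SIMONOV. *Turán's Theorem Through Algorithmic Lens*. arXiv:2307.07456.
10. J. GUO, J. GRAMM, F. HÜFFNER, R. NIEDERMEIER AND S. WERNICKE. *Compression-Based Fixed-Parameter Algorithms for Feedback Vertex Set and Edge Bipartization*. JCSS 72, 1386–1396 (2006).
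11. G. GUTIN, E. J. KIM, S. SZEIDER AND A. YEO. *A Probabilistic Approach to Problems Parameterized Above or Below Tight Bounds*. JCSS 77, 422–429 (2011).
12. G. GUTIN AND M. MNICH. *A Survey on Graph Problems Parameterized Above and Below Guaranteed Values*. arXiv:2207.12278.
13. J. HÅSTAD. *Some Optimal Inapproximability Results*. J. ACM 48, 798–859 (2001).
14. J. LILL, K. PETROVA AND S. WEBER. *Linear-Time MaxCut in Multigraphs Parameterized Above the Poljak-Turzík Bound*. Algorithmica 87, 983–1007 (2025).
15. M. MAHAJAN AND V. RAMAN. *Parameterizing above Guaranteed Values: MaxSat and MaxCut*. J. Algorithms 31, 335–354 (1999).
16. M. MAHAJAN, V. RAMAN AND S. SIKDAR. *Parameterizing MAX SNP Problems above Guaranteed Values*. IWPEC 2006, LNCS 4169, 38–49.
17. M. MNICH, G. PHILIP, S. SAURABH AND O. SUCHÝ. *Beyond Max-Cut: λ-Extendible Properties Parameterized Above the Poljak-Turzík Bound*. arXiv:1207.5696.
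18. C. H. PAPADIMITRIOU. *Computational Complexity*. Addison-Wesley, 1994.
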